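\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\nf}{\|f\|_{\mathrm{R}}}
\newcommand{\Hb}{\overline{H}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Limit laws of spectral statistics and of their bootstrap,\\ without a model for the population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fluctuations of $\tr f(\Sh)$, where $\Sh$ is the sample covariance matrix of $n$ i.i.d.\ vectors in $\mathbb{R}^p$ with arbitrarily dependent coordinates. The function $f$ lies in a class that contains resolvents and compactly supported $C^4$ functions.

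If the population covariance has bounded operator norm, the statistic is asymptotically normal as soon as its variance diverges. Nothing else is assumed about the population or about $p$. The result therefore applies to the bootstrap distribution for every design whose sample covariance has bounded norm.

Suppose instead that the variance and $p/n$ stay bounded, and that the squared one-dimensional marginals are uniformly integrable. Then every limit law is that of an infinitely divisible variable plus an independent quadratic polynomial in Gaussian variables. The quadratic term can be present even when the Marchenko--Pastur law holds. The operator that generates it vanishes asymptotically for all $f$ if and only if quadratic forms in the data concentrate.
\end{abstract}

\section{Introduction}

Many procedures of multivariate analysis rest on a linear spectral statistic $\sum_a f(\lambda_a(\Sh))$ of the sample covariance matrix $\Sh$. When the dimension $p$ is comparable to the sample size $n$, there are two ways to approximate its distribution. The first is random matrix theory, which begins by specifying how the coordinates of an observation depend on each other. The second is the bootstrap, which asks for no such model.

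El Karoui and Purdom \cite{EKP} showed that the second approach is unreliable in this regime, and they traced the difficulty to geometry. Resampling makes Gaussian data look elliptical, and the spectrum is sensitive to that change. The same sensitivity is a warning about the first approach, whose models fix the geometry in advance. One result of \cite{EKP} needs no model at all: for every design, the bootstrapped Stieltjes transform concentrates around its mean. That paper expects any finer description to be specific to a model.

This leaves a basic question, for the sampling distribution and the bootstrap distribution alike. \emph{Which laws can a spectral statistic have when nothing is assumed about the geometry of the data?}

\paragraph{Our framework: independent rows, arbitrary dependence within a row}
The observations are i.i.d.\ from a distribution $P$ on $\mathbb{R}^p$, and both $P$ and $p$ may change with $n$. We do not ask for independent components, elliptical symmetry, concentration of quadratic forms or finite fourth moments. The bootstrap calls for this generality, because it samples from a distribution with $n$ atoms, to which the usual models do not apply.

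\paragraph{Contributions of the paper}
Section \ref{sec:examples} works out four examples that mark the limits of any general theory. Section \ref{sec:theory} contains the results, which hold for the smooth test functions defined in Section \ref{sec:notation}.

Theorem \ref{thm:clt} is a normal approximation bound. It involves only the eigenvalues of the population covariance $\Sigma$, a norm of $f$, and the variance of the statistic. When $\|\Sigma\|$ is bounded, divergence of the variance implies asymptotic normality, however slow that divergence is. Theorem \ref{thm:boot} applies this to the bootstrap. For every design with $\|\Sh\|$ bounded and $\tr\Sh$ of order $n$, the bootstrapped trace of the resolvent at a negative argument is nearly Gaussian, with variance of order exactly $n$.

Theorem \ref{thm:class} treats bounded variance, when $p/n$ is bounded and the squared marginals are uniformly integrable. Only three ingredients can then appear in the limit: a Gaussian term, Poisson-type jumps, and a weighted sum of possibly noncentral $\chi^2_1$ variables. All three occur. Under the same assumptions, Theorem \ref{thm:geom} shows that concentration of quadratic forms is \emph{necessary} for the classical picture, in which all these statistics have bounded variance and Gaussian limits. A tail version of that condition is sufficient for Gaussian limits.

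These results concern the shape of the law. We give no formula for its mean or variance, and we do not treat individual extreme eigenvalues.

\subsection{Notations and default conventions}\label{sec:notation}
Let $X,X_1,\dots,X_n$ be i.i.d.\ with law $P$ and finite second moments, where $n\geq2$. We put
$$
x_i=X_i/\sqrt n,\qquad \Sigma=\E XX^\top,\qquad \Sh=\sum_{i=1}^n x_ix_i^\top,\qquad T=\tr f(\Sh),\qquad \sigma^2=\Var(T).
$$
Covariances are thus uncentered; see Section \ref{sec:discussion} for centering. Eigenvalues are ordered decreasingly, and $\lambda_{p+1}=0$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The variables $\xi,\xi_1,\xi_2,\dots$ are independent standard normal.

For $z\in\mathbb{C}\setminus[0,\infty)$, let $\eta=\mathrm{dist}(z,[0,\infty))$ and $w(z)=\eta^{-1}+|z|\eta^{-3}$. We call $f:[0,\infty)\to\mathbb{R}$ \emph{admissible} if, for a constant $c$ and a complex measure $\mu$,
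\begin{equation}\label{eq:adm}
f(\lambda)=c+\Re\int\frac{\mu(dz)}{\lambda-z},\qquad \nf:=\int w\,d|\mu|<\infty .
\end{equation}
One such representation is fixed for each $f$. The real and imaginary parts of $(\lambda-z)^{-1}$ are admissible. So is every compactly supported $C^4$ function (Section \ref{sec:review}).

We write $\E_i$ for integration over $X_i$ alone, and $\Delta_i=\mathrm{Id}-\E_i$. The martingale increments of $T$ are $D_k=\E_{k+1}\cdots\E_n\Delta_kT$. Finally, we say that \emph{quadratic forms concentrate} if
$$
q_n:=\frac1n\sup_{A=A^\top,\ \|A\|\leq1}\E\big|X^\top AX-\tr A\Sigma\big|\longrightarrow0 .
$$

\subsection{Review of theoretical results about linear spectral statistics}
For data that are linear images of vectors with i.i.d.\ entries and enough moments, $T-\E T$ has a Gaussian limit without normalization \cite{BS,LP,NY}. Gaussian limits are also known for elliptical populations and scale mixtures \cite{HLLZ,LY}, for certain unconditional vectors \cite{GLPP}, for tensor products \cite{Lyt}, and for matrices with heavy-tailed independent entries \cite{BGM,BM}. The normalization varies from one model to the next. Recent work covers sums of separable components \cite{HP} and dependent coordinates under abstract fourth-order conditions \cite{YZ}. At first order, concentration of quadratic forms is enough for the Marchenko--Pastur law \cite{BZ,EK,Yas}.

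The bootstraps known to be consistent for $T$ in this regime also rely on a model \cite{LBA,WL,DR}. The same holds for those designed for the edge of the spectrum \cite{DL,DHX}.

The earlier fluctuation results we know of that need no model are concentration inequalities. They use only the fact that one observation is a rank-one perturbation \cite{EK,GL}. Lemma 1 of \cite{EKP} is the bootstrap version: for any design, the trace of the bootstrapped resolvent has sub-Gaussian tails at scale $\sqrt n$.

Theorem \ref{thm:clt} resembles the theorem of Costin--Lebowitz and Soshnikov \cite{CL,Sos} for determinantal processes, where a diverging variance of a counting statistic forces normality. Here there is no determinantal structure. We use second-order differences, an idea due to Chatterjee \cite{Cha08,Cha09}; see also \cite{LPS}. Bounds of that kind involve sums of moments of the differences, which must then be compared with a lower bound on the variance. Such lower bounds depend on the model. Our main tool, Lemma \ref{lem:key}, has the variance itself on its right-hand side. For Theorem \ref{thm:class} we also use two classical ideas: the martingale approach to infinitely divisible limits \cite{BE}, and the spectral decomposition of degenerate $U$-statistics \cite{Ser}.

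\section{A study of four examples}\label{sec:examples}
In the first two examples $p/n\to\gamma\in(0,\infty)$. The function $f$ is smooth, compactly supported, and equal to $\lambda^2$ on a long interval $[0,M]$. For independent random signs $\|\Sh\|\leq M$ with exponentially high probability, so we may compute with $\tr\Sh^2$. If $X$ is uniform on $\{\pm1\}^p$, then $T-\E T\Rightarrow{\cal N}(0,4\gamma^2)$ by \cite{LP}.

\paragraph{A $\chi^2$ term}
Let $p$ be even, let $Z$ be uniform on $\{\pm1\}^{p/2}$, and let $X$ equal $\sqrt2(Z,0)$ or $\sqrt2(0,Z)$ with equal probabilities. Then $\Sigma=I_p$, the vector $X$ is sub-Gaussian, and $\|X\|^2=p$ exactly. Populations of this kind are known to obey the Marchenko--Pastur law although their quadratic forms do not concentrate \cite{Ada,Yas}.

Let $N$ count the observations of the first type. Two observations of the same type satisfy $\E\langle X_i,X_j\rangle^2=2p$, and observations of different types are orthogonal. Hence
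$$
\E\big(\tr\Sh^2\mid N\big)=\text{const}+4p\,(N-n/2)^2/n^2 .
$$
Given $N$, the two diagonal blocks of $\Sh$ are independent sample covariance matrices of random signs. Therefore
$$
T-\E T\Rightarrow\gamma(\xi_1^2-1)+\sqrt8\,\gamma\,\xi_2 .
$$
The limiting spectrum is the standard one, but the central limit theorem fails.

\paragraph{A Poisson term}
Let $X=0$ with probability $1/n$, and let $X$ be uniform on $\{\pm1\}^p$ otherwise. Each zero row lowers the conditional mean of $\tr\Sh^2$ by $\gamma^2+2\gamma+o(1)$. The limit of $T-\E T$ is $2\gamma\xi-(\gamma^2+2\gamma)(N_0-1)$, with $N_0$ an independent Poisson$(1)$ variable.

\paragraph{Diverging variance with a large $\Sigma$}
Let $n=2p$ and $f(\lambda)=\lambda/(1+\lambda)$. Let $X$ be $0$ or ${\cal N}(0,M_nI_p)$ with equal probabilities. If $M_n$ grows fast enough, $T$ is arbitrarily close in $L^2$ to the rank $\min(N,p)$, where $N$ is Binomial$(n,1/2)$. The variance is of order $n$, and the limit is a standardized version of $\min(\xi,0)$. Some control of $\Sigma$ is therefore needed in Theorem \ref{thm:clt}.

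\paragraph{Bounded variance without uniform integrability}
Let $p=1$, with $X=\sqrt n$ with probability $1/n$ and $X=0$ otherwise. Then $\Sigma=1$ and $T\Rightarrow f(N_0)$, which is two-valued for a suitable $f$. No such law has the form given in Theorem \ref{thm:class}, so the uniform integrability assumed there cannot simply be dropped.

\section{Theoretical results}\label{sec:theory}

\subsection{Diverging variance}

\subsubsection{A theoretical result}
Define $L(\Sigma)=\min_{0\leq r\leq p}\{1+r+\lambda_{r+1}(\Sigma)\}$. This is at most $1+\|\Sigma\|$, and it stays bounded if a bounded number of eigenvalues are made arbitrarily large.

\begin{theorem}\label{thm:clt}
There is an absolute constant $C$ with the following property. Let $n$, $p$ and $P$ be arbitrary, let $f$ be admissible, and suppose $\sigma>0$. Put $W=(T-\E T)/\sigma$. Then
\begin{equation}\label{eq:kol}
\sup_{s\in\mathbb{R}}\big|\mathbf{P}(W\leq s)-\mathbf{P}(\xi\leq s)\big|\leq C\left(\frac{L(\Sigma)\nf}{\sigma}\right)^{2/5}.
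\end{equation}
Moreover, if the first four derivatives of $g\in C^4(\mathbb{R})$ are bounded by $1$,
\begin{equation}\label{eq:smooth}
|\E g(W)-\E g(\xi)|\leq C\,\frac{L(\Sigma)\nf}{\sigma}.
\end{equation}
\end{theorem}

Neither $n$ nor $p$ appears in the bounds. With $\|\Sigma\|$ bounded, the theorem covers elliptical laws, mixtures, sparse vectors, entries with infinite fourth moment and nonlinear features. Taking $x_i=e_a-e_b$ for a random pair $(a,b)$, it also covers Laplacians of multigraphs with i.i.d.\ edges and bounded expected degrees.

\subsubsection{Consequences for the bootstrap}
Fix the design $X_1,\dots,X_n$. Let $T^*$ be the statistic computed from $n$ rows drawn with replacement, and let $\sigma_*^2$ be its variance under resampling.

\begin{theorem}\label{thm:boot}
\begin{enumerate}
\item[(a)] For every design and admissible $f$ with $\sigma_*>0$, the bounds \eqref{eq:kol} and \eqref{eq:smooth} hold for the bootstrap law of $T^*$, with $\Sh$ and $\sigma_*$ in place of $\Sigma$ and $\sigma$.
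\item[(b)] Let $f(\lambda)=(\lambda+t)^{-1}$ with $t>0$. Suppose that, for some $r\leq K$,
$$
\lambda_{r+1}(\Sh)\leq K,\qquad \sum_{a>r}\lambda_a(\Sh)\geq n/K .
$$
Then for $n\geq n_0$ we have $cn\leq\sigma_*^2\leq Cn$, and the standardized bootstrap law is within Kolmogorov distance $Cn^{-1/5}$ of ${\cal N}(0,1)$. The positive constants $c,C,n_0$ depend only on $K$ and $t$.
\item[(c)] If quadratic forms concentrate under $P$, the sampling variance satisfies $\sigma^2=o(n)$ for every fixed admissible $f$.
\end{enumerate}
\end{theorem}

Part (b) shows that the scale $\sqrt n$ in the concentration lemma of \cite{EKP} is attained, at negative arguments, by every design of the kind described. Suppose that $q_n\to0$ and that the conditions in (b) hold with probability tending to one. Then the bootstrap overestimates the variance of $\tr(\Sh+tI)^{-1}$ by a factor tending to infinity. Correcting the bias found in \cite{EKP} would therefore not repair it.

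\subsection{Bounded variance}

\subsubsection{The possible limits}
We now consider a sequence of populations $P=P_n$.

\medskip\noindent\textbf{Assumptions}
\begin{itemize}
\item \textbf{A1} The ratio $p/n$ is bounded.
\item \textbf{A2} The squared marginals are uniformly integrable:
$$
\lim_{M\to\infty}\ \sup_n\sup_{\|u\|=1}\E\big[\langle X,u\rangle^2\,1\{\langle X,u\rangle^2>M\}\big]=0 .
$$
\end{itemize}
A2 holds if the marginals have bounded moments of some order above 2. It implies that $\|\Sigma\|$ is bounded.

Let $h(X_1,X_2)=\E(\Delta_1\Delta_2T\mid X_1,X_2)$ be the second Hoeffding kernel of $T$. Let $\Hb=\Hb_f$ be the self-adjoint integral operator on $L^2(P)$ with kernel $nh$. Its eigenvalues $\theta_{1,n},\theta_{2,n},\dots$ are listed by decreasing modulus and padded with zeros.

\begin{theorem}\label{thm:class}
Assume A1 and A2. Fix an admissible $f$ and suppose that $\sigma$ is bounded. Every subsequence has a further subsequence along which $\theta_{a,n}\to\theta_a$ for all $a$ and
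\begin{equation}\label{eq:limit}
T-\E T\ \Rightarrow\ \zeta+\sum_{a:\,\theta_a\neq0}\Big\{\alpha_a\xi_a+\frac{\theta_a}{2}(\xi_a^2-1)\Big\}.
\end{equation}
Here $\sum(\alpha_a^2+\theta_a^2)<\infty$. The variable $\zeta$ is centered, infinitely divisible and independent of $(\xi_a)$, and its L\'evy measure is supported in $[-2\nf,2\nf]$.

The limit is Gaussian, possibly degenerate, if and only if along this subsequence $\|\Hb\|\to0$ and
\begin{equation}\label{eq:lind}
\sum_{k=1}^n\E(|D_k|-\epsilon)_+^2\to0\quad\text{for every }\epsilon>0 .
\end{equation}
\end{theorem}

The statistic $T$ has Hoeffding components of all orders, and those of order three and higher need not be small. The theorem says that they are all absorbed in $\zeta$.

\subsubsection{The role of geometry}

\begin{theorem}\label{thm:geom}
Assume A1 and A2.
\begin{enumerate}
\item[(a)] Quadratic forms concentrate if and only if $\|\Hb_f\|\to0$ for every admissible $f$. In that case every limit in \eqref{eq:limit} is infinitely divisible.
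\item[(b)] Suppose that quadratic forms do not concentrate. Then there are $t>0$ and a subsequence along which, for $f(\lambda)=(\lambda+t)^{-1}$, either $\sigma\to\infty$ or $T-\E T$ has a non-Gaussian limit.
\item[(c)] Suppose that, for every $\epsilon>0$,
\begin{equation}\label{eq:tail}
\pi_n(\epsilon):=\sup_{A=A^\top,\ \|A\|\leq1}\mathbf{P}\big(|X^\top AX-\tr A\Sigma|>\epsilon n\big)=o(1/n).
\end{equation}
Then $(T-\E T)/\sigma\Rightarrow{\cal N}(0,1)$ for every admissible $f$ with $\liminf\sigma>0$.
\end{enumerate}
\end{theorem}

Under A1, part (c) applies to all isotropic log-concave populations. Their marginals have uniformly exponential tails, which gives A2. Their Poincar\'e constant is $O(\log(p+1))$ by \cite{Kla}. Exponential concentration of $\|A^{1/2}X\|$ for $0\preceq A\preceq I$ then gives \eqref{eq:tail}. In particular, the unconditional symmetry assumed in \cite{GLPP} is not needed for normality.

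\subsubsection{Discussion of assumptions and remarks}\label{sec:discussion}

\paragraph{The rate} The order $1/\sigma$ in \eqref{eq:smooth} is optimal. Let $X$ be $\sqrt n$ times a random basis vector with probability $1/4$, and $0$ otherwise. As $p\to\infty$ with $n$ fixed, $W$ becomes a standardized Binomial$(n,1/4)$ variable when $f(1)\neq f(0)$. For that variable $|\E\sin W|$ is of order $n^{-1/2}$. We do not claim that the exponent $2/5$ is optimal.

\paragraph{Centering the data} Subtracting the sample mean changes $\Sh$ by a rank-one matrix, and hence changes $T$ by at most $\nf$. The last step in the proof of Theorem \ref{thm:clt} absorbs such changes. That theorem thus holds for $n^{-1}\sum(X_i-\bar X)(X_i-\bar X)^\top$, with $\Sigma$ the centered covariance. Theorems \ref{thm:class} and \ref{thm:geom} are proved for the uncentered matrix only.

\paragraph{Other test functions} Suppose that $\|\Sh\|\leq M$ with probability tending to one. Any $C^4$ function, such as a polynomial, may then be cut off beyond $M$. The limit theorems apply, with the mean and variance of the truncated statistic.

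\section{Conclusion}
The geometry of the data affects the limiting spectrum and the size of the fluctuations around it. For smooth linear spectral statistics, it has much less effect on the shape of those fluctuations. When $\|\Sigma\|$ is bounded and the variance diverges, the limit is Gaussian. When the variance is bounded and A1--A2 hold, the only departures from normality are jumps and a quadratic Gaussian term.

This adds a second-order explanation to the findings of \cite{EKP}. For the designs and statistics of Theorem \ref{thm:boot}(b), repeated rows alone give the bootstrap a variance of order $n$. Its distribution is then Gaussian at that scale, whatever the scale and shape of the sampling distribution.

\clearpage
\appendix
\begin{center}\textbf{\textsc{APPENDIX}}\end{center}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{section}{0}

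\section{Review of existing results}\label{sec:review}

\paragraph{Efron--Stein inequality \cite[Theorem 3.1]{BLM}} Let $A$ be a square-integrable function of independent variables, and let $A^{(j)}$ not depend on the $j$-th one. Then $\Var A\leq\sum_j\E|A-A^{(j)}|^2$.

\paragraph{Heyde--Brown inequality \cite{HB}} Let $D_k$ be martingale differences with $\sum\E D_k^2=\sigma^2$, and let $V$ be the sum of their conditional variances. The Kolmogorov distance between the law of $\sum D_k/\sigma$ and ${\cal N}(0,1)$ is at most $C\{\sigma^{-4}(\sum\E D_k^4+\Var V)\}^{1/5}$, with $C$ absolute.

\paragraph{Schur test} An operator on $L^2(P)$ with kernel $k$ has squared norm at most
$$
\sup_x\int|k(x,y)|\,dP(y)\cdot\sup_y\int|k(x,y)|\,dP(x).
$$

\paragraph{Kolmogorov's representation and Cram\'er's theorem \cite{Fel}} Put $\psi_0(s)=e^{is}-1-is$. The centered infinitely divisible laws with finite variance are those with characteristic function $\exp\int s^{-2}\psi_0(us)\Lambda(ds)$ for a finite measure $\Lambda$, which is unique. The integrand is $-u^2/2$ at $s=0$, and the L\'evy measure is $s^{-2}\Lambda(ds)$ on $s\neq0$. If a sum of two independent variables is Gaussian, both summands are Gaussian.

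\paragraph{Helffer--Sj\"ostrand formula \cite{Dav}} A compactly supported $f\in C^4(\mathbb{R})$ has a compactly supported extension $\tilde f$ to $\mathbb{C}$ with $|\bar\partial\tilde f(z)|\leq C_f|\Im z|^3$ and $f(\lambda)=\pi^{-1}\int\bar\partial\tilde f(z)(\lambda-z)^{-1}d^2z$. Since $\eta\geq|\Im z|$, such an $f$ is admissible.

\section{Proofs}

\subsection{Two lemmas on symmetric statistics}
In this subsection $F$ is any bounded, real, symmetric function of $X_1,\dots,X_n$. We write $D_k$ for its martingale increments and put
$$
v_k=\E_kD_k^2,\qquad V=\sum_kv_k,\qquad d_k=\E D_k^2,\qquad d_0=0 .
$$
With $X_3,\dots,X_n$ held fixed, let $H_F$ be the operator on $L^2(P)$ with kernel $(X_1,X_2)\mapsto n\Delta_1\Delta_2F$. Define
$$
\kappa=\sup\|H_F\|,\qquad\beta=n\sup\E_1(\Delta_1\Delta_2F)^2,
$$
where the suprema run over all variables that have not been integrated.

\begin{lemma}\label{lem:key}
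Let $\psi:\mathbb{R}\to\mathbb{C}$ be $C^2$, with $\psi(0)=\psi'(0)=0$ and $|\psi''|\leq1$. Put $A_\psi=\sum_k\E_k\psi(D_k)$. Then
\begin{equation}\label{eq:key}
\Var A_\psi\leq\min\Big\{\kappa^2\Var F,\ \big(\E\|H_F\|^4\;\E V^2\big)^{1/2}\Big\}+\beta\Var F .
\end{equation}
In particular $\Var V\leq4(\kappa^2+\beta)\Var F$. Furthermore, for $\epsilon>0$,
\begin{equation}\label{eq:maxv}
\mathbf{P}(\max_kv_k>\epsilon)\leq(\beta+n^{-1}\Var F)/\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
For $j<k$ put $\varphi_{jk}=\E_k(\Delta_jD_k)^2$. Since $\Delta_jD_k=\E_{k+1}\cdots\E_n\Delta_j\Delta_kF$, Jensen's inequality gives $\varphi_{jk}\leq\beta/n$. By symmetry, $\E_jD_k$ is the function $D_{k-1}$ evaluated at $X_1,\dots,X_k$ with $X_j$ omitted. Hence
\begin{equation}\label{eq:tele}
0\leq\E\varphi_{jk}=d_k-d_{k-1}\leq\beta/n .
\end{equation}

The term $\E_k\psi(D_k)$ depends only on $X_1,\dots,X_{k-1}$. So
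$$
A^{(j)}=\sum_{k\leq j}\E_k\psi(D_k)+\sum_{k>j}\E_k\psi(\E_jD_k)
$$
does not depend on $X_j$. Taylor's formula gives $|A_\psi-A^{(j)}|\leq|\ell_j|+m_j/2$, where
$$
\ell_j=\sum_{k>j}\E_k\big[\psi'(\E_jD_k)\,\Delta_jD_k\big],\qquad m_j=\sum_{k>j}\varphi_{jk}.
$$
By the Efron--Stein inequality, $\Var A_\psi\leq2\sum_j\E|\ell_j|^2+\frac12\sum_j\E m_j^2$.

$\bullet$ \textbf{The quadratic terms.} We have
$$
m_j^2\leq2\sum_{k>j}\varphi_{jk}\sum_{l\geq k}\varphi_{jl}\leq\frac{2\beta}{n}\sum_{k>j}(n-k+1)\varphi_{jk}.
$$
Sum over $j$, use \eqref{eq:tele}, and sum by parts:
$$
\sum_j\E m_j^2\leq2\beta\sum_{k=1}^n(n-k+1)(d_k-d_{k-1})=2\beta\sum_kd_k=2\beta\Var F .
$$

$\bullet$ \textbf{The linear terms.} Let $H^{jk}$ be $H_F$ evaluated at the sample with $X_j$ and $X_k$ omitted. Put $\rho_{jk}=\E_{k+1}\cdots\E_n\|H^{jk}\|$, which does not depend on $X_j$. As a kernel in $(X_j,X_k)$, the function $\Delta_jD_k$ has operator norm at most $\rho_{jk}/n$. The function $\psi'(\E_jD_k)$ does not depend on $X_j$, and $\E_k|\psi'(\E_jD_k)|^2\leq\E_jv_k$. The Minkowski and Cauchy--Schwarz inequalities give
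$$
\E_j|\ell_j|^2\leq\Big(\sum_{k>j}\frac{\rho_{jk}}{n}(\E_jv_k)^{1/2}\Big)^2\leq\frac{\E_jV}{n^2}\sum_{k>j}\rho_{jk}^2 .
$$
Thus $2\sum_j\E|\ell_j|^2\leq\max_{j<k}\E(\rho_{jk}^2V)$. Now $\rho_{jk}\leq\kappa$, $\E\rho_{jk}^4\leq\E\|H_F\|^4$ and $\E V=\Var F$. This proves \eqref{eq:key}. The bound on $\Var V$ is the case $\psi(s)=s^2/2$.

$\bullet$ \textbf{The maximum.} By symmetry, $\E_kv_{k+1}\geq\E_{k+1}(\E_kD_{k+1})^2=v_k$. So $(v_k)$ is a nonnegative submartingale. By \eqref{eq:tele}, $d_n\leq d_1+\beta\leq n^{-1}\Var F+\beta$. Doob's inequality gives \eqref{eq:maxv}.
\end{proof}

\begin{lemma}\label{lem:id}
Let $F=F_n$ be such that $\Var F$ and $\kappa$ are bounded, $\E\|H_F\|\to0$ and $\beta\to0$. Then
$$
\E e^{i(F-\E F)}-\exp\Big(\sum_k\E\psi_0(D_k)\Big)\to0 .
$$
\end{lemma}

\begin{proof}
By Lemma \ref{lem:key}, $\E V^2$ is bounded. The second bound in \eqref{eq:key} then gives $\Var V\to0$ and $\Var A_{\psi_0}\to0$. Let $M=1+\sup_n\Var F$, and let $\tau$ be the largest $k\in\{0,\dots,n\}$ with $v_1+\dots+v_k\leq M$. Then $\mathbf{P}(\tau=n)\to1$, and the event $\{k\leq\tau\}$ depends only on $X_1,\dots,X_{k-1}$.

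Put $e_k=\E_k\psi_0(D_k)$, so that $|e_k|\leq v_k/2$. Let ${\cal E}_k=\exp\sum_{l\leq k}(iD_l-e_l)$. On $\{k\leq\tau\}$ we have $|{\cal E}_k|\leq e^{M/2}$ and
$$
|\E_k{\cal E}_k-{\cal E}_{k-1}|=|{\cal E}_{k-1}|\,\big|(1+e_k)e^{-e_k}-1\big|\leq C_Mv_k^2 .
$$
Therefore $|\E{\cal E}_\tau-1|\leq C_MM\,\E\min(M,\max_kv_k)$, which tends to $0$ by \eqref{eq:maxv}. Finally, ${\cal E}_\tau-\exp\{i(F-\E F)-\E A_{\psi_0}\}$ is bounded and tends to $0$ in probability. Take expectations and multiply by $\exp(\E A_{\psi_0})$.
\end{proof}

\subsection{Adding two observations}
For $B\succeq0$ write $T(B)=\tr f(B)$ and $\delta_xT(B)=T(B+xx^\top)-T(B)$. For $z\notin[0,\infty)$ put
$$
G=(B-z)^{-1},\quad G_x=(B+xx^\top-z)^{-1},\quad b_x=\frac1{1+x^\top Gx},\quad c_x=b_x\,x^\top G^2x,
$$
$$
b_y'=\frac1{1+y^\top G_xy},\qquad g_1=x^\top Gy,\qquad g_2=x^\top G^2y .
$$

\begin{lemma}\label{lem:rank}
For all $B\succeq0$ and $x\in\mathbb{R}^p$ we have $|\delta_xT(B)|\leq\nf$. There is also a real matrix $N=N(B,x)\succeq0$ such that
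$$
\tr N\leq3\nf,\qquad|\delta_x\delta_yT(B)|\leq y^\top Ny\quad\text{for all }y\in\mathbb{R}^p .
$$
Consequently, for $F=T$,
\begin{equation}\label{eq:consts}
|\Delta_kT|,\ |D_k|\leq2\nf,\qquad\kappa\leq3\|\Sigma\|\nf,\qquad\beta\leq24\|\Sigma\|\nf^2 .
\end{equation}
\end{lemma}

\begin{proof}
We first check that
\begin{equation}\label{eq:ward}
|b_x|\leq|z|/\eta,\qquad|c_x|\leq|b_x|\,\|Gx\|^2\leq1/\eta .
\end{equation}
If $\Re z\geq0$, then $\eta=|\Im z|$. We have $|\Im(z+z\,x^\top Gx)|\geq\eta$ and $|\Im x^\top Gx|=\eta\|Gx\|^2$. If $\Re z<0$, then $\eta=|z|$ and $\Re x^\top Gx\geq0$. In this case $\Re\{-z(1+x^\top Gx)\}\geq|z|^2\|Gx\|^2$, as one sees by diagonalizing $B$. Both cases give \eqref{eq:ward}. The same bound applies to $b_y'$.

The Sherman--Morrison formula reads $G_x-G=-b_x(Gx)(Gx)^\top$. Hence $\delta_x\tr G=-c_x$, which gives the first claim. The nuclear norm of $G_x-G$ is at most $1/\eta$. That of $G_x^2-G^2=(G_x-G)G_x+G(G_x-G)$ is at most $2/\eta^2$. Since $b_y-b_y'=b_yb_y'\,y^\top(G_x-G)y$,
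\begin{align}
\delta_x\delta_y\tr G&=b_y'\big\{c_y\,y^\top(G_x-G)y-y^\top(G_x^2-G^2)y\big\}\label{eq:dd1}\\
&=b_y'b_x\big\{2g_1g_2-(c_x+c_y)g_1^2\big\}.\label{eq:dd2}
\end{align}
For a complex matrix $M$ and real $y$, the singular value decomposition gives $|y^\top My|\leq y^\top N_My$, where $N_M=\frac12\Re\{(MM^*)^{1/2}+(M^*M)^{1/2}\}$. The trace of $N_M$ is the nuclear norm of $M$. By \eqref{eq:ward}, the modulus of \eqref{eq:dd1} is thus at most $y^\top N_zy$, where $N_z\succeq0$ does not depend on $y$ and $\tr N_z\leq3|z|/\eta^3$. Take $N=\int N_z\,d|\mu|$.

Now let $B=\sum_{j\geq3}x_jx_j^\top$. The symmetric kernel $k(X_1,X_2)=n\,\delta_{x_1}\delta_{x_2}T(B)$ satisfies
\begin{equation}\label{eq:row}
\E_2|k|\leq\tr(N\Sigma)\leq3\|\Sigma\|\nf,\qquad|k|\leq2n\nf .
\end{equation}
We have $H_T=\Pi k\Pi$, where $\Pi$ projects onto the functions of mean zero. The Schur test bounds $\kappa$. Finally,
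\begin{equation}\label{eq:beta}
\beta\leq4n^{-1}\sup\E_1k^2,
\end{equation}
and \eqref{eq:row} bounds the right-hand side.
\end{proof}

We will also use two identities, valid for any $x,\tilde x$:
\begin{equation}\label{eq:lip}
\begin{aligned}
b_x-b_{\tilde x}&=-b_xb_{\tilde x}\,(x^\top Gx-\tilde x^\top G\tilde x),\\
c_x-c_{\tilde x}&=b_x\big\{(x^\top G^2x-\tilde x^\top G^2\tilde x)-c_{\tilde x}(x^\top Gx-\tilde x^\top G\tilde x)\big\}.
\end{aligned}
\end{equation}

\subsection{Proofs of Theorems \ref{thm:clt} and \ref{thm:boot}}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Scale $f$ so that $\nf=1$. We first prove the bounds with $L=1+\|\Sigma\|$ in place of $L(\Sigma)$. We may assume $\sigma\geq L$, since they are trivial otherwise. By Lemmas \ref{lem:key} and \ref{lem:rank},
$$
\Var V\leq48L^2\sigma^2,\qquad\sum_k\E v_k^2\leq\sum_k\E D_k^4\leq4\sigma^2 .
$$
The Heyde--Brown inequality gives \eqref{eq:kol}.

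For \eqref{eq:smooth}, let $\Psi(m,s)=\E g(m+\sqrt s\,\xi)$ for $s\geq0$. Then $\Psi_s=\Psi_{mm}/2$, and $\Psi_{mmm}$, $\Psi_{ms}$ and $\Psi_{ss}$ are bounded by $1$. Put
$$
W_k=\sigma^{-1}\sum_{l\leq k}D_l,\qquad s_k=\sigma^{-2}\Big\{\E(V\mid X_1,\dots,X_k)-\sum_{l\leq k}v_l\Big\}\geq0 .
$$
Then $\Psi(W_0,s_0)=\E g(\xi)$ and $\Psi(W_n,s_n)=g(W)$. The increments $a_k=W_k-W_{k-1}$ and $e_k=s_k-s_{k-1}$ satisfy
$$
\E_ka_k=0,\qquad\E_ke_k=-\E_ka_k^2,\qquad\sum_k\E e_k^2=\sigma^{-4}\Big(\Var V+\sum_k\E v_k^2\Big)\leq\frac{52L^2}{\sigma^2}.
$$
Expanding at $(W_{k-1},s_{k-1})$, the $k$-th increment of $\Psi(W_k,s_k)$ is
$$
\Psi_ma_k+\tfrac12\Psi_{mm}(a_k^2+e_k)+O(|a_k|^3+|a_ke_k|+e_k^2).
$$
The first two terms have mean zero. Since $\sum\E a_k^2=1$ and $|a_k|\leq2/\sigma$, the expected remainders add up to $O(L/\sigma)$.

Now let $r$ attain the minimum in $L(\Sigma)$. We may assume $\sigma\geq2L(\Sigma)$. Project the observations onto the orthogonal complement of the top $r$ eigenvectors of $\Sigma$, and let $T',\sigma',W'$ refer to the projected data. Their second-moment matrix has norm $\lambda_{r+1}(\Sigma)$.

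The quantity $T-pf(0)$ equals $\tr f(\Gamma)-nf(0)$, where $\Gamma=(x_i^\top x_j)$ is the Gram matrix. The Gram matrices before and after projection differ by $r$ nonnegative rank-one terms. Lemma \ref{lem:rank} therefore gives $|T-T'|\leq r$. It follows that $\sigma'\geq\sigma/2$ and $\|W-W'\|_{L^2}\leq2r/\sigma$. Passing from $W'$ to $W$ costs at most $2r/\sigma$ in \eqref{eq:smooth}. By Chebyshev's inequality, it costs $O((r/\sigma)^{2/3})$ in \eqref{eq:kol}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boot}]
$\bullet$ \textbf{Part (a).} As in \cite{EKP}, we view the resample as $n$ i.i.d.\ draws from the empirical distribution. Its second-moment matrix is $\Sh$, so Theorem \ref{thm:clt} applies.

$\bullet$ \textbf{Part (b).} The upper bound on $\sigma_*^2$ follows from \eqref{eq:consts}. Given (a), only the lower bound remains. The projection used above changes $\sigma_*$ by at most $r\nf$, so we may take $r=0$. Then $\|x_i\|^2\leq\|\Sh\|\leq K$ and $\sum\|x_i\|^2\geq n/K$. So at least $n/(2K^2)$ rows have $\|x_i\|^2\geq1/(2K)$.

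Let $x=x_i$ be such a row, and let $B$ be formed from $n-2$ resampled rows. Take $z=-t$ and $a=x^\top Gx$. Then $x^\top G^2x\geq a^2/K$, and \eqref{eq:dd2} gives
$$
\delta_x\delta_xT(B)=\frac{2a\,x^\top G^2x}{(1+a)(1+2a)}\geq\frac{2a^3}{K(1+a)(1+2a)} .
$$
We have $\E^*x^\top Bx\leq K\|x\|^2$ and $a\geq\|x\|^4/x^\top(B+t)x$. Hence $a\geq\{2K(2K+t)\}^{-1}$ with probability at least $1/2$, and $\E^*\delta_x\delta_xT(B)\geq c_1(K,t)>0$.

By \eqref{eq:row}, centering this kernel in both arguments changes it by $O(1/n)$. The second Hoeffding kernel of $T^*$ thus satisfies $h^*(X_i,X_i)\geq c_1/2$ for these rows, once $n\geq n_0$. By orthogonality of the Hoeffding decomposition,
$$
\sigma_*^2\geq\binom n2\frac1{n^2}\sum_{i,j}h^*(X_i,X_j)^2\geq\frac14\sum_ih^*(X_i,X_i)^2\geq cn .
$$

$\bullet$ \textbf{Part (c).} Take $B=\sum_{j\geq2}x_jx_j^\top$, and let $\tilde x$ be an independent copy of $x_1$. Then
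\begin{equation}\label{eq:delta1}
|\Delta_1T|\leq\int\E_{\tilde x}|c_{x_1}-c_{\tilde x}|\,d|\mu| .
\end{equation}
The real and imaginary parts of $\eta G$ and $\eta^2G^2$ are symmetric, with norm at most $1$. So \eqref{eq:ward} and \eqref{eq:lip} give $\E|\Delta_1T|\leq8\nf q_n$. By the Efron--Stein inequality, $\sigma^2\leq n\E(\Delta_1T)^2\leq16\nf^2nq_n$.
\end{proof}

\subsection{The operator $H_T$ is asymptotically deterministic}
From now on A1 and A2 hold and $f$ is fixed. We write $H=H_T$, so that $\Hb=\E H$. Let $X,Y$ be independent draws from $P$, and put $x=X/\sqrt n$ and $y=Y/\sqrt n$. Let $\omega=(X_3,\dots,X_n)$ and $B=\sum_{j\geq3}x_jx_j^\top$. Constants $C$ do not depend on $n$.

Convex combinations preserve uniform integrability. By A2, the variables $q=Y^\top NY$ with $N\succeq0$ and $\tr N\leq C$ are therefore uniformly integrable. By A1 this includes $\|y\|^2$. It also gives
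\begin{equation}\label{eq:ui}
\sup_{N}\E\big[q\min(1,q/n)\big]\to0 .
\end{equation}
With Lemma \ref{lem:rank} and \eqref{eq:beta}, this shows that $\beta\to0$ for $F=T$. The same lemma shows that the kernels of $H$ and $\Hb$ satisfy
\begin{equation}\label{eq:dom}
|k(X,Y)|\leq C+Y^\top NY,\qquad N=N(X,\omega)\succeq0,\quad\tr N\leq C .
\end{equation}

\begin{lemma}\label{lem:hess}
Under A1 and A2, $\E\|H-\Hb\|\to0$.
\end{lemma}

\begin{proof}
$\bullet$ \textbf{Step 1: a weaker norm suffices.} Let $\|k\|_\square$ be the supremum of $|\E\,\phi(X)\phi'(Y)k(X,Y)|$ over complex functions with $|\phi|,|\phi'|\leq1$. Suppose that $k$ is symmetric and satisfies \eqref{eq:dom}.

A function of unit $L^2$ norm exceeds $M$ in modulus on a set $S$ of probability at most $M^{-2}$. By uniform integrability and the Schur test, the kernel $k(X,Y)1_S(Y)$ has operator norm at most some $\epsilon(M)$, where $\epsilon(M)\to0$ as $M\to\infty$, uniformly in $n$. Truncating both test functions at level $M$ gives
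\begin{equation}\label{eq:weak}
\|k\|\leq M^2\|k\|_\square+2\epsilon(M).
\end{equation}

Let $k_\omega=n\,\delta_x\delta_y\tr G$. We have $\|k_\omega\|_\square\leq Cw(z)$, and centering multiplies $\|\cdot\|_\square$ by at most $4$. By \eqref{eq:weak}, Jensen's inequality and dominated convergence in \eqref{eq:adm}, it is enough to prove that
$$
\E\|k_\omega-k_{\tilde\omega}\|_\square\to0
$$
for each fixed $z$, where $\tilde\omega$ is an independent copy of $\omega$. Constants may now depend on $z$.

$\bullet$ \textbf{Step 2: the form of the kernel.} The proof of Lemma \ref{lem:rank} gives a matrix $N\succeq0$ of bounded trace, not depending on $y$, such that
$$
\big|b_x\{2g_1g_2-(c_x+c_y)g_1^2\}\big|\leq y^\top Ny,\qquad|b_y'-b_y|\leq C\min(1,y^\top Ny).
$$
By \eqref{eq:ui}, replacing $b_y'$ by $b_y$ in \eqref{eq:dd2} changes $k_\omega$ by $o(1)$ in $L^1(P\otimes P)$, uniformly in $\omega$. After this replacement, $k_\omega$ is a linear combination of three kernels of the form
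\begin{equation}\label{eq:form}
u_\omega(x)\,u'_\omega(y)\,J_\omega(x,y),\qquad J_\omega=n\,(x^\top Gy)(x^\top G^ly),\quad l\in\{1,2\}.
\end{equation}
Each of the multipliers $u,u'$ is $b$ or $bc$, and so is bounded.

$\bullet$ \textbf{Step 3: the multipliers.} Fix $x$. Removing $x_j$ from $B$ changes $x^\top G^lx$ by at most $C\|x\|^2$, by the nuclear norm bounds in Lemma \ref{lem:rank}. By the Sherman--Morrison formula, the change is also at most $C\|x\|^2x_j^\top Nx_j$, where $N\succeq0$ has bounded trace and does not depend on $x_j$. The Efron--Stein inequality and \eqref{eq:ui} give $\Var_\omega(x^\top G^lx)=o(1)\|x\|^4$, uniformly in $x$.

The variable $\|x\|^2$ is tight and $b$ is bounded. So $u_\omega(x)-u_{\tilde\omega}(x)\to0$ in probability, jointly in $(x,\omega,\tilde\omega)$. Moreover $\E_Y|J_\omega|\leq C\|x\|^2$, which is uniformly integrable. Hence
$$
\E\,|u_\omega(x)-u_{\tilde\omega}(x)|\,|J_\omega(x,y)|\to0,
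$$
and likewise for $u'(y)$. Bounded multipliers can be absorbed in the test functions. It thus remains to show that $\E\|J_\omega-J_{\tilde\omega}\|_\square\to0$.

$\bullet$ \textbf{Step 4: finitely many test functions suffice.} Put $M_\phi=\E\,\phi(X)XX^\top$. For $|\phi|\leq1$ we have $\|M_\phi\|\leq C$ and $\|M_\phi\|_F\leq C\sqrt n$. Also
\begin{equation}\label{eq:trace}
\E_{X,Y}\,\phi(X)\phi'(Y)J_\omega=n^{-1}\tr(M_\phi GM_{\phi'}G^l).
\end{equation}
Changing one row of $\omega$ changes \eqref{eq:trace} by $O(1/n)$, so its variance is $O(1/n)$. It is also Lipschitz in $M_\phi/\sqrt n$ and $M_{\phi'}/\sqrt n$ for the Frobenius norm. It therefore suffices to show that, at any fixed precision, the set $\{M_\phi/\sqrt n:|\phi|\leq1\}$ has a net whose size does not depend on $n$.

Let $k_0=\langle X,Y\rangle^2/n=\|x\|^2\langle Y,X/\|X\|\rangle^2$. This is uniformly integrable, by A2 and the uniform integrability of $\|x\|^2$. Given $\epsilon>0$, choose $R$ with $\E(k_0-R)_+\leq\epsilon$ for all $n$. The operator with kernel $\min(k_0,R)$ has Hilbert--Schmidt norm at most $R$. Let $\Pi_0$ project onto its eigenvalues of modulus above $\epsilon$, so that $\Pi_0$ has rank at most $R^2/\epsilon^2$. For $|\chi|\leq2$,
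$$
n^{-1}\|M_\chi\|_F^2=\E\,\chi(X)\overline{\chi(Y)}\,k_0(X,Y)\leq8\epsilon+R\,\|\Pi_0\chi\|_{L^2}^2 .
$$
The set $\{\Pi_0\phi:|\phi|\leq1\}$ lies in a unit ball of bounded dimension. It thus contains a $\sqrt{\epsilon/R}$-net of bounded size. Applying the last display to differences of test functions turns this into a $3\sqrt\epsilon$-net of the required set.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:class} and \ref{thm:geom}}

\begin{proof}[Proof of Theorem \ref{thm:class}]
$\bullet$ \textbf{Eigenfunctions.} The Hoeffding decomposition gives $\binom n2\E h^2\leq\sigma^2$. Hence $\sum_a\theta_{a,n}^2=n^2\E h^2\leq4\sigma^2$. Let $\phi_a=\phi_{a,n}$ be real orthonormal eigenfunctions for the nonzero eigenvalues. They have mean zero, and they are bounded for each $n$ because $h$ is. By \eqref{eq:dom},
$$
|\theta_{a,n}|\,\|\phi_a\|_\infty\leq M+\epsilon(M)\|\phi_a\|_\infty,\qquad\epsilon(M):=\sup_{n,X}\E_Y(n|h(X,Y)|-M)_+\to0
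$$
as $M\to\infty$. So $\|\phi_a\|_\infty$ is bounded whenever $|\theta_{a,n}|$ is bounded away from zero. Define
$$
S_a=n^{-1/2}\sum_i\phi_a(X_i),\qquad U_a=n^{-1}\sum_{i<j}\phi_a(X_i)\phi_a(X_j),\qquad\alpha_{a,n}=\E(TS_a).
$$
The $S_a$ and $U_a$ are mutually orthogonal, with $\E S_a^2=1$, $\E U_a^2\leq1/2$ and $\E(TU_a)=\theta_{a,n}\E U_a^2$.

Pass to a subsequence along which each $\theta_{a,n}$ converges to some $\theta_a$, and $\alpha_{a,n}\to\alpha_a$ whenever $\theta_a\neq0$. The limits are square-summable by Bessel's inequality. Let $r_\infty\leq\infty$ be the number of nonzero $\theta_a$. Choose $r_n\uparrow r_\infty$ so slowly that
\begin{equation}\label{eq:slow}
\sum_{a\leq r_n}\|\phi_a\|_\infty^2\leq\log n,\qquad\sum_{a\leq r_n}\big\{(\theta_{a,n}-\theta_a)^2+(\alpha_{a,n}-\alpha_a)^2\big\}\to0 .
\end{equation}
Then $\theta_{r_n+1,n}\to0$. This is clear if $r_\infty<\infty$, and otherwise follows from $\theta_{a,n}^2\leq4\sigma^2/a$.

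$\bullet$ \textbf{Removing the quadratic part.} Put
$$
Q=\sum_{a\leq r_n}(\alpha_{a,n}S_a+\theta_{a,n}U_a),\qquad R=T-\E T-Q .
$$
Since $Q$ is an orthogonal projection of $T$, we have $\Var R\leq\sigma^2$ and $\E(RS_a)=0$ for $a\leq r_n$. Also $H_R=H-\sum_{a\leq r_n}\theta_{a,n}\phi_a\otimes\phi_a$, so
$$
\|H_R\|\leq\|H-\Hb\|+|\theta_{r_n+1,n}| .
$$
This is bounded, and it tends to $0$ in mean by Lemma \ref{lem:hess}. The constant $\beta$ of $R$ is at most twice that of $T$ plus $O(n^{-1}\log^2n)$, so it tends to $0$.

Let $D_k^Q$ and $D_k^R=D_k-D_k^Q$ be the martingale increments of $Q$ and $R$. We have
$$
D_k^Q=n^{-1/2}\sum_{a\leq r_n}\phi_a(X_k)\Big\{\alpha_{a,n}+\theta_{a,n}\,n^{-1/2}\sum_{j<k}\phi_a(X_j)\Big\}.
$$
By \eqref{eq:slow}, $\|D_k^Q\|_{L^4}\leq Cn^{-1/2}\log n$. Therefore
\begin{equation}\label{eq:DQ}
\sum_k\E(D_k^Q)^4\to0 .
\end{equation}
The measures $\Lambda_n(ds)=\sum_ks^2\,\mathbf{P}(D_k^R\in ds)$ have bounded mass and bounded second moment. Along a further subsequence they converge weakly to a finite measure $\Lambda$. By \eqref{eq:consts} and \eqref{eq:DQ}, $\Lambda$ is supported in $[-2\nf,2\nf]$. Let $\zeta$ have the infinitely divisible law that Kolmogorov's representation associates with $\Lambda$.

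$\bullet$ \textbf{Joint convergence.} Fix a finite $m\leq r_\infty$, $u\in\mathbb{R}$ and $t\in\mathbb{R}^m$. Lemma \ref{lem:id} applies to $F=uR+\sum_{a\leq m}t_aS_a$. The increments of $F$ are $uD_k^R+\gamma_k$, where $\gamma_k=n^{-1/2}\sum_{a\leq m}t_a\phi_a(X_k)$ is uniformly $O(n^{-1/2})$. We use the identity
$$
\psi_0(s+s')=\psi_0(s)+\psi_0(s')+(e^{is}-1)(e^{is'}-1),
$$
whose last term is $-ss'+O(s^2|s'|+|s|s'^2)$. For large $n$ we have $\sum_k\E(D_k^R\gamma_k)=\sum_at_a\E(RS_a)=0$. Hence
$$
\sum_k\E\psi_0(uD_k^R+\gamma_k)\to\int s^{-2}\psi_0(us)\,\Lambda(ds)-\|t\|^2/2 .
$$
So $(R,S_1,\dots,S_m)\Rightarrow(\zeta,\xi_1,\dots,\xi_m)$, with independent coordinates. By the law of large numbers, $U_a-(S_a^2-1)/2\to0$ in probability. By \eqref{eq:slow}, the terms of $Q$ with $a>m$ have variance at most $\sum_{a>m}(\alpha_a^2+\theta_a^2/2)+o(1)$. Letting $m\uparrow r_\infty$ proves \eqref{eq:limit}.

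$\bullet$ \textbf{The Gaussian case.} If $\theta_1\neq0$, the summand with $a=1$ is nonconstant and bounded on one side, so it is not Gaussian. By Cram\'er's theorem, the limit is Gaussian if and only if $\theta_1=0$ and $\Lambda$ is concentrated at $0$. The first condition says that $\|\Hb\|\to0$. When it holds, $Q=0$ and the sum in \eqref{eq:lind} converges to $\int s^{-2}(|s|-\epsilon)_+^2\Lambda(ds)$. The second condition is then \eqref{eq:lind}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geom}]
$\bullet$ \textbf{Part (a), direct implication.} Suppose $q_n\to0$. We use Steps 1 and 2 of Lemma \ref{lem:hess}. It suffices to show, for fixed $z$, that the integral of \eqref{eq:form} against $\phi(X)\phi'(Y)$ tends to $0$. This must be uniform in $\omega$ and in mean-zero $\phi,\phi'$ bounded by $2$.

By \eqref{eq:trace}, that integral is at most $C\|M\|_F/\sqrt n$ in modulus, where $M=M_{\phi u}$. Since $\E\phi=0$, the identities \eqref{eq:lip} give $|\E\phi u|\leq2\E|u(x)-u(y)|\leq Cq_n$. Therefore
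$$
\|M\|_F^2=\E\big[\phi u\,(X^\top M^*X-\tr M^*\Sigma)\big]+\E[\phi u]\,\tr M^*\Sigma\leq Cnq_n .
$$
Thus $\|\Hb_f\|\to0$, and the limit in \eqref{eq:limit} reduces to $\zeta$.

$\bullet$ \textbf{Part (a), converse.} Let $f_t(\lambda)=(\lambda+t)^{-1}$ and $z=-t$. Put $\tilde g_l=t^lg_l$ and $m_x=\min(1,\|x\|^2/t)$. We have $0\leq tc_x\leq1-b_x\leq m_x$ and $0\leq1-b_y'\leq m_y$. By \eqref{eq:dd2},
$$
|t^3\delta_x\delta_y\tr G-2\tilde g_1\tilde g_2|\leq2(m_x+m_y)(\tilde g_1^2+\tilde g_2^2).
$$
Here $n\E_Y\tilde g_l^2\leq C\|x\|^2$ and $n\E_X\tilde g_l^2\leq C\|y\|^2$. Since $(I-t^lG^l)^2\preceq4B/t$ and $\E B\preceq\Sigma$, we also have $n\E(\tilde g_l-x^\top y)^2\leq C/t$. By the uniform integrability of $\|x\|^2$,
$$
\epsilon_t:=\sup_n\E\big|t^3n\,\delta_x\delta_y\tr G-2k_0(X,Y)\big|\to0\qquad(t\to\infty).
$$
For a real mean-zero $\phi$ bounded by $2$, this gives
$$
2\|M_\phi\|_F^2/n\leq4t^3\|\Hb_{f_t}\|+4\epsilon_t .
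$$
Given a symmetric $A$ with $\|A\|\leq1$, let $\phi$ be the sign of $X^\top AX-\tr A\Sigma$ minus its mean. Then $\E|X^\top AX-\tr A\Sigma|=\tr(AM_\phi)\leq\sqrt p\,\|M_\phi\|_F$. Hence
$$
q_n^2\leq C\big(t^3\|\Hb_{f_t}\|+\epsilon_t\big).
$$
If $\|\Hb_{f_t}\|\to0$ for every $t>0$, it follows that $q_n\to0$.

$\bullet$ \textbf{Part (b).} By the last step, there are $t>0$ and a subsequence along which $\|\Hb_{f_t}\|$ is bounded away from zero. Along a further subsequence, $\sigma$ either diverges or is bounded. In the second case Theorem \ref{thm:class} gives a non-Gaussian subsequential limit.

$\bullet$ \textbf{Part (c).} We have $|X^\top AX|/n\leq\|x\|^2$, which is uniformly integrable. So \eqref{eq:tail} implies $q_n\to0$, and $\|\Hb\|\to0$ by (a).

Return to \eqref{eq:delta1}, and apply \eqref{eq:tail} to the real and imaginary parts of $\eta G$ and $\eta^2G^2$, for both $x_1$ and $\tilde x$. By \eqref{eq:lip}, $|c_{x_1}-c_{\tilde x}|\leq8\epsilon w(z)$ outside an event of probability at most $8\pi_n(\epsilon)$. We always have $|c_{x_1}-c_{\tilde x}|\leq2w(z)$. Therefore
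$$
\E\big(|\Delta_1T|-8\epsilon\nf\big)_+\leq16\nf\,\pi_n(\epsilon)=o(1/n).
$$
Each $D_k$ is bounded and is a conditional expectation of $\Delta_kT$. Jensen's inequality then gives \eqref{eq:lind}.

Every subsequence has a further one along which $\sigma$ tends to infinity or to a positive number. In the first case Theorem \ref{thm:clt} gives $W\Rightarrow{\cal N}(0,1)$. In the second, the proof of Theorem \ref{thm:class} applies with $Q=0$ and $\Lambda$ concentrated at $0$. The mass of $\Lambda$ is $\lim\sigma^2$, so again $W\Rightarrow{\cal N}(0,1)$.
\end{proof}

\end{document}
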